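# Graph Preserving Reduction of Multi-attribute Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When each node of a network carries many attributes, these are commonly replaced by a few features before the graph is estimated. We ask whether any choice of features, even one made with full knowledge of the distribution, can avoid both creating and weakening edges, with strength measured by partial canonical correlation. For Gaussian models and linear features we prove a dichotomy. If the Markov graph is chordal, a number of features depending only on the graph suffices, and in the worst case this number is exponential in the number of nodes. If the graph is not chordal, then for every $k\ge3$ there is a model with $k$ attributes per node in which some nodes must keep all $k$. Our main result is that the obstruction survives a tolerance independent of $k$ whenever some minimal separator contains four pairwise nonadjacent nodes. We also construct well-conditioned models on eight nodes, two of them scalar, in which every linear reduction that leaves no node empty creates a false edge of constant strength. Finally, if node averages must be kept and the Markov property must hold exactly, chordality remains the boundary for arbitrary nonlinear features.

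**Keywords:** Chordal graph; Dimension reduction; Gaussian graphical model; Multi-attribute data; Partial canonical correlation.

## 1 Introduction

A node of a network is often a large object, such as a brain region or a gene pathway. Kolar, Liu and Xing (2012) proposed to model each node as a Gaussian vector and to join two nodes when their partial canonical correlation is nonzero. With $p$ nodes, $k$ attributes per node and maximal degree $s$, their recovery guarantee requires a sample size of order at least $s^2k^2\log(pk)$. Large nodes are therefore reduced first. In their imaging study, regions of 665 to 5,014 voxels are replaced by about ten representative voxels on average. Regional means, principal components and the truncations used in functional graphical models (Qiao, Guo and James, 2019) serve the same purpose. This paper asks whether such a reduction can be carried out without changing the graph.

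We work in the following setting. Let $X=(X_1^T,\dots,X_p^T)^T$, with $X_a\in\mathbb R^{k_a}$, be a centered Gaussian vector with positive definite precision matrix $\Omega$. Its Markov graph $G=(V,E)$ joins $a$ and $b$ when the block $\Omega_{ab}$ is nonzero. A *summary* replaces each $X_a$ by $Y_a=L_a^TX_a$. The matrices $L_a$ may depend on $\Omega$ in any way, so our lower bounds cover every rule for choosing linear features. We want the summary to have no false edges and to keep the true edges at their original strength.

The closest earlier work is that of Han, Qiu, Liu and Caffo (2014). They argued that a reduction should inherit the graph of the raw data, and showed that means and principal components need not do so. This leaves open whether better features exist. For chains and trees, stochastic realization theory builds Markov states from linear features (Akaike, 1975; Irving and Willsky, 2001). The theory of collapsibility (Frydenberg, 1990) treats the removal of whole nodes. Recent multi-attribute methods (Zhang, Li and Xue, 2024; Tugnait, 2025) change the model or the penalty and take the node vectors as given.

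Two simple facts suggest that a few features might always be enough. The association network of Katenka and Kolaczyk (2012) is preserved exactly by $p-1$ features per node, namely the leading canonical variate for each other node. Also, any single partial canonical correlation is preserved by two features per node, namely the two canonical variates and the terms in their regressions on the other nodes. Reductions tailored to one pair at a time are used by Li and Kim (2024). We show that a Markov graph as a whole behaves differently.

Our contributions are as follows. (i) We prove that exact linear reduction to a size independent of $k$ is possible for all models on $G$ if and only if $G$ is chordal. Over chordal graphs the worst-case size is $2^{\Theta(p)}$. (ii) When a minimal separator contains four pairwise nonadjacent nodes, we prove that approximate linear reduction also fails in the worst case, at a tolerance independent of $k$. (iii) We extend the exact dichotomy to nonlinear features that retain the node averages. All results concern population quantities, so the failures cannot be removed by a larger sample.

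## 2 Methodology

This section defines graph preservation and gives a reduction procedure for chordal graphs.

### 2.1 Preliminaries

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. The partial canonical correlation $\rho_{ab}(X)$ is the largest canonical correlation between $X_a$ and $X_b$ given the other nodes. The conditional covariance of the pair is the inverse of the corresponding submatrix of $\Omega$, and a singular value decomposition gives

$$
\rho_{ab}(X)=\big\|\Omega_{aa}^{-1/2}\Omega_{ab}\Omega_{bb}^{-1/2}\big\|
=\max_{u,v\neq0}\frac{u^T\Omega_{ab}v}{(u^T\Omega_{aa}u)^{1/2}(v^T\Omega_{bb}v)^{1/2}}. \tag{1}
$$

This quantity is invariant under invertible linear maps within nodes. A summary is therefore specified by subspaces $U_a\subseteq\mathbb R^{k_a}$, and we take the columns of $L_a$ to be an orthonormal basis of $U_a$. Put $P_a=L_aL_a^T$ and $P_a^\perp=I-P_a$. The *size* of the summary is $\max_a\dim U_a$. If $U_a=\{0\}$, we set $\rho_{ab}(Y)=0$.

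A summary *preserves $G$ within $\epsilon$* if, for all $a\ne b$,

$$
\rho_{ab}(Y)\le\epsilon\ \text{ when }(a,b)\notin E,\qquad
\rho_{ab}(Y)\ge\rho_{ab}(X)-\epsilon\ \text{ when }(a,b)\in E. \tag{2}
$$

Edges are allowed to become stronger. Our lower bounds thus also apply to the stricter requirement $|\rho_{ab}(Y)-\rho_{ab}(X)|\le\epsilon$ for all pairs.

Let $m(G,k,\epsilon)$ be the least $m$ such that every model with Markov graph $G$ and $k$ attributes per node has a summary of size at most $m$ satisfying (2). Clearly $m(G,k,\epsilon)\le k$.

A random vector is *Markov with respect to $G$* if separation in $G$ implies conditional independence. For a nonsingular Gaussian vector, this means that its Markov graph is contained in $G$. A graph is *chordal* if it has no induced cycle of length four or more. Equivalently, its nodes can be ordered so that the later neighbors $N^+(a)$ of each node $a$ form a clique (Lauritzen, 1996).

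### 2.2 Reduction Along an Elimination Order

Let $G$ be chordal, and let $\Phi_a\subseteq\mathbb R^{k_a}$ be subspaces of features that must be kept. The following procedure uses the classical recursive representation of decomposable models (Wermuth, 1980).

1. Number the nodes so that every $N^+(a)$ is a clique.
2. Regress each $X_a$ on all later nodes, and let $\Gamma_{ab}$ be the coefficient matrix of $X_b$.
3. For $b=1,\dots,p$, set $U_b=\Phi_b+\sum_{a:\,b\in N^+(a)}\Gamma_{ab}^TU_a$.

**Lemma 1.** *Let $X$ be Markov with respect to a chordal graph $G$, and let $\dim\Phi_a\le f$ for all $a$. The summary produced above is Markov with respect to $G$. Its size is at most $f2^{p-1}$, and at most $fp$ if $G$ is a forest.*

All proofs are given in Appendix A.

## 3 Exact Graph Preservation

Our first theorem determines the graphs on which exact reduction is always possible.

**Theorem 2.** *Let $G$ have $p$ nodes and maximal degree $s$.*

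*(a) If $G$ is chordal, then $m(G,k,0)\le s(s+1)2^{p-1}$ for every $k$. If $G$ is a forest, then $m(G,k,0)\le s(s+1)p$.*

*(b) If $G$ is not chordal, then $m(G,k,0)=k$ for every $k\ge3$. This is witnessed by a model with condition number at most $2$ in which every node of an induced cycle must keep all its attributes.*

The exponential growth in part (a) cannot be avoided, even at bounded degree and with no requirement on edge strength.

**Proposition 3.** *Let $p=4q+4$ with $q\ge1$, and let $k>2^q$. There is a model with $k$ attributes per node whose Markov graph is chordal, with $p$ nodes and maximal degree $5$, such that every summary with the same Markov graph has size at least $2^{p/4-1}$.*

## 4 Approximate Graph Preservation

Theorem 2(b) gives no lower bound, uniform in $k$, on the error caused by a reduction. One could still hope that every fixed tolerance can be met with a bounded number of features. We now rule this out.

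A *minimal separator* is a set that separates some two nodes $a,c$ and has no proper subset that separates them. Let $\operatorname{sep}(G)$ be the largest number of pairwise nonadjacent nodes in a minimal separator. By Dirac (1961), $G$ is chordal exactly when $\operatorname{sep}(G)\le1$.

**Theorem 4.** *For every $p$ there are constants $\epsilon_p>0$ and $\kappa_p<\infty$ with the following property. If $G$ has $p$ nodes and $\operatorname{sep}(G)\ge4$, then*

$$
m(G,k,\epsilon_p)=k\qquad\text{for every }k\ge2.
$$

*This is witnessed by a model with condition number at most $\kappa_p$ in which four nodes must keep all their attributes.*

The hypothesis $\operatorname{sep}(G)\ge4$ is equivalent to the following condition.

> **(S)** There are disjoint connected sets $A,C$ with no edge between them, and four pairwise nonadjacent nodes outside $A\cup C$, each having a neighbor in $A$ and a neighbor in $C$.

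Given a minimal separator of $a$ and $c$, take $A$ and $C$ to be the components of $a$ and $c$ after its removal. Conversely, under (S), every subset of $V\setminus(A\cup C)$ that separates $A$ from $C$ contains the four nodes. Condition (S) holds for any graph with an induced complete bipartite graph $K_{2,4}$. It also holds for any graph with an induced $4\times4$ grid, by taking a diagonal of the grid.

Failure can also occur when nothing is required of the true edges.

**Theorem 5.** *There is an absolute constant $\epsilon_0>0$ such that, for every $k$, there is a model with Markov graph $K_{2,6}$ and condition number at most $2$ with the following property. Six nodes have $k$ attributes and two have one attribute. Every summary that keeps at least one feature at each node, and discards at least one dimension somewhere, has $\rho_{ab}(Y)>\epsilon_0$ for some nonadjacent pair $a,b$.*

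If we add an independent pair of scalar nodes with correlation $\epsilon_0/2$, every such reduction has a false edge stronger than a true one. No threshold on its partial canonical correlations then recovers the graph.

The proofs rest on one mechanism. When two nonadjacent nodes keep the same feature, their common neighbors must keep the features that explain it, and these force further features in turn. Errors could accumulate along this sequence and let it die out. With four nonadjacent neighbors, averaging makes the errors contract instead. The features shared by two nodes then form an almost invariant subspace of two given matrices. We choose the matrices so that the only such subspaces are zero and the whole space.

We do not know whether a fixed tolerance can always be met with boundedly many features when $\operatorname{sep}(G)\in\{2,3\}$. We have not optimized the constants.

## 5 Nonlinear Summaries

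Now let $Y_a=f_a(X_a)$ for arbitrary measurable maps $f_a$. We say that $Y_a$ *retains* a random variable if that variable is almost surely a function of $Y_a$. Suppose that we start from the node averages $\mathbf 1^TX_a/k$ and add features until the Markov property is restored. On a chordal graph, Lemma 1 does this with at most $2^{p-1}$ linear features per node. On any other graph, nonlinear features can fail as completely as linear ones.

**Theorem 6.** *Suppose that $G$ is not chordal. For every $k$ there is a Gaussian vector with $k$ attributes per node, Markov with respect to $G$, with the following property. If $Y$ is Markov with respect to $G$ and each $Y_a$ retains $\mathbf 1^TX_a$, then $Y_a$ retains all of $X_a$ at four nodes.*

At these nodes, a map $f_a$ that is continuously differentiable on some open set must have at least $k$ outputs. Otherwise the constant rank theorem gives local coordinates in which $f_a$ ignores one coordinate, so $X_a$ cannot be recovered almost surely. Theorem 6 concerns exact conditional independence, and we do not claim a nonlinear version of Theorem 4.

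## A Technical Proofs

### A.1 Proof of Lemma 1

Marginalizing node $a$ from $(X_a,\dots,X_p)$ changes only the precision blocks indexed by its later neighbors, and these form a clique. By induction, $(X_a,\dots,X_p)$ is Markov with respect to the subgraph that it induces. Hence

$$
X_a=\sum_{b\in N^+(a)}\Gamma_{ab}X_b+\xi_a,
$$

where the errors $\xi_a$ are independent and nonsingular.

Since $\Gamma_{ab}^TU_a\subseteq U_b$, we have $L_a^T\Gamma_{ab}=\widetilde\Gamma_{ab}L_b^T$ for some matrix $\widetilde\Gamma_{ab}$. Therefore

$$
Y_a=\sum_{b\in N^+(a)}\widetilde\Gamma_{ab}Y_b+L_a^T\xi_a.
$$

The precision matrix of $Y$ is $(I-\widetilde\Gamma)^T\Psi^{-1}(I-\widetilde\Gamma)$ with $\Psi$ block diagonal. Its $(b,c)$ block vanishes unless $b$ and $c$ both lie in some $\{a\}\cup N^+(a)$, which is a clique. Thus $Y$ is Markov with respect to $G$.

The dimensions $m_b=\dim U_b$ satisfy $m_b\le f+\sum_{a:\,b\in N^+(a)}m_a$, so $m_b\le f2^{b-1}$. In a forest $|N^+(a)|\le1$. Each node then contributes at most once when the recursion is expanded, which gives $m_b\le fp$. ∎

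### A.2 Proof of Theorem 2

We begin with two lemmas that are also needed for Theorem 4.

**Lemma 7.** *Let $\Omega=I-\tau B$, where $B$ is symmetric, $\|B\|\le\beta$ and $0<\tau\le1/(4\beta)$. For every summary and all $a\ne b$,*

$$
\rho_{ab}(Y)=\tau\|P_aB_{ab}P_b\|+O(\tau^2).
$$

*If $B_{ab}=0$, then*

$$
\rho_{ab}(Y)=\tau^2\Big\|\sum_cP_aB_{ac}P_c^\perp B_{cb}P_b\Big\|+O(\tau^3).
$$

*The implied constants depend only on $\beta$.*

*Proof.* Let $P=\operatorname{diag}(P_a)$. As an operator on the range of $P$, the precision matrix of $Y$ is the Schur complement

$$
\widetilde\Omega=I-\tau PBP-\tau^2PBP^\perp(I-\tau P^\perp BP^\perp)^{-1}P^\perp BP.
$$

The inverse in this formula and the diagonal blocks of $\widetilde\Omega$ are $I+O(\tau)$ in operator norm. Both claims now follow from (1). ∎

The next lemma lets us construct models on a subgraph of $G$. For such models, (2) still refers to the edges of $G$.

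**Lemma 8.** *Let the Markov graph of $\Omega$ be contained in $G$, and let $\epsilon>0$. There is a matrix $\Omega'$, arbitrarily close to $\Omega$ and with Markov graph exactly $G$, such that any subspaces preserving $G$ within $\epsilon/2$ under $\Omega'$ preserve it within $\epsilon$ under $\Omega$.*

*Proof.* Fill the zero blocks indexed by $E$ symmetrically with small nonzero matrices. Choose them so that $(1-\zeta)\Omega\preceq\Omega'\preceq(1+\zeta)\Omega$ with $\zeta\le\min(1/2,\epsilon/32)$. Inverting, compressing and inverting again shows that the two precision matrices of any summary satisfy the same inequalities. By (1),

$$
1+\rho_{ab}(Y)=\max\frac{(u+v)^T\widetilde\Omega(u+v)}{u^T\widetilde\Omega u+v^T\widetilde\Omega v},
$$

where $u$ and $v$ are supported on nodes $a$ and $b$. Hence every partial canonical correlation, of $Y$ or of $X$, changes by at most $8\zeta\le\epsilon/4$. ∎

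*Proof of part (a).* Let $R_a$ be the space of linear functionals of $X$ that are uncorrelated with every $X_c$, $c\ne a$. It is spanned by the coordinates of $(\Omega X)_a$. Since $\operatorname{Cov}(\Omega X)=\Omega$, formula (1) says that $\rho_{ab}(X)$ is the largest correlation between $R_a$ and $R_b$.

For each edge $(a,b)$, choose elements of $R_a$ and $R_b$ that attain this correlation. An element of $R_a$ has the form $\sum_c(\Omega_{ca}u)^TX_c$, where $c$ ranges over $a$ and its neighbors. Let $\Phi_c$ be the span of the coefficient vectors at node $c$ of all the chosen elements. Then $\dim\Phi_c\le s(s+1)$.

Apply Lemma 1. The resulting summary has no false edges and has the stated size. Each chosen element of $R_a$ is a linear functional of $Y$ that is uncorrelated with every $Y_c$, $c\ne a$. It therefore belongs to the analogue of $R_a$ for $Y$. This gives $\rho_{ab}(Y)\ge\rho_{ab}(X)$ on every edge.

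*Proof of part (b).* Let $1,\dots,\ell$, with $\ell\ge4$, be an induced cycle, indexed modulo $\ell$. Let $x,y,e_1,\dots,e_{k-2}$ be an orthonormal basis of $\mathbb R^k$, and put

$$
\Lambda=\sum_{j=1}^{k-3}(e_je_{j+1}^T+e_{j+1}e_j^T),\qquad
T=5xy^T+T_0,\qquad T_0=e_1x^T+ye_1^T+\Lambda.
$$

We have $T_0y=0$, $x^TT_0=0$ and $\|T_0\|\le3$. Thus $5$ is the largest singular value of $T$, it is simple, and its singular vectors are $x$ and $y$. Let $B_{i,i+1}=T$ and $B_{i+1,i}=T^T$ along the cycle, with all other blocks zero. Set $\Omega=I-\tau B$.

We claim that, for all small $\tau$, every summary preserving $G$ within $\tau^3$ has $P_i=I$ on the cycle. Suppose not. By compactness, a sequence of counterexamples with $\tau\to0$ has a subsequence along which all projections converge. Their ranks are eventually constant, so the limit has $P_i\ne I$ at some node of the cycle.

By Lemma 7, the limit satisfies $\|P_iTP_{i+1}\|=5$ for all $i$. Hence $x,y\in U_i$ for all $i$. Lemma 7 applied to the nonadjacent pair $i-1,i+1$ gives, for all $v\in U_{i-1}$ and $w\in U_{i+1}$,

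$$
\langle T^Tv,P_i^\perp Tw\rangle+\mathbb 1\{\ell=4\}\,\langle Tv,P_{i+2}^\perp T^Tw\rangle=0. \tag{3}
$$

Take $v=y$ and $w=x$. Since $T^Ty=Tx=e_1$ and $Ty=5x$, equation (3) becomes $|P_i^\perp e_1|^2=0$. So $e_1\in U_i$ for all $i$.

Next suppose that $e_1,\dots,e_j\in U_i$ for all $i$, where $j<k-2$. Both $Te_j$ and $T^Te_j$ equal $e_{j+1}$ modulo the span of $x,y,e_1,\dots,e_j$. With $v=w=e_j$, equation (3) becomes

$$
|P_i^\perp e_{j+1}|^2+\mathbb 1\{\ell=4\}\,|P_{i+2}^\perp e_{j+1}|^2=0.
$$

By induction $P_i=I$ for all $i$, a contradiction.

Fix $\tau$ small enough that the claim holds and the condition number is below $2$. Lemma 8 with $\epsilon=\tau^3$ completes the proof. ∎

### A.3 Proofs of Proposition 3 and Theorem 6

Both results use the following consequence of the law of total covariance.

**Lemma 9.** *Let the Gaussian vector $X$ and the vector $Y=(f_a(X_a))_{a\in V}$ be Markov with respect to $G$, and let $S$ separate $A$ from $C$. Let $\phi$ and $\psi$ be linear functionals of $X_A$ and $X_C$, retained by $Y_A$ and $Y_C$ respectively. Suppose that*

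$$
\mathbb E(\phi\mid X_S)=c_1h,\qquad \mathbb E(\psi\mid X_S)=c_2h,\qquad h=\sum_{v\in S}w_v^TX_v,
$$

*with $c_1c_2\ne0$. Then $Y_v$ retains $w_v^TX_v$ for every $v\in S$.*

*Proof.* The two Markov properties give

$$
0=\mathbb E\operatorname{Cov}(\phi,\psi\mid Y_S)
=\mathbb E\operatorname{Cov}(\phi,\psi\mid X_S)+c_1c_2\,\mathbb E\operatorname{Var}(h\mid Y_S)
=c_1c_2\,\mathbb E\operatorname{Var}(h\mid Y_S).
$$

So $h=g(Y_S)$ almost surely for some measurable $g$. Since $X_S$ has a positive density, the identity $\sum_vw_v^Tx_v=g\big((f_v(x_v))_{v\in S}\big)$ holds Lebesgue almost everywhere. By Fubini's theorem, we can fix the arguments other than $x_v$ so that it holds for almost every $x_v$. This expresses $w_v^Tx_v$ as a function of $f_v(x_v)$. ∎

For a linear summary, the conclusion means that $w_v\in U_v$.

*Proof of Proposition 3.* For each $z=(z_0,\dots,z_q)\in\{0,1\}^{q+1}$, let $(W_j(z))_{j\in\mathbb Z}$ be a centered Gaussian Markov chain with covariance $2^{-|i-j|}$. Take these chains to be independent.

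For $|j|\le q$, layer $j$ consists of two nodes $(j,0)$ and $(j,1)$. Node $(j,t)$ holds the $2^q$ variables $W_j(z)$ with $z_{|j|}=t$. Each of the layers $\pm(q+1)$ is a single node holding $\sum_zW_{\pm(q+1)}(z)$. Bring every node up to $k$ attributes by adding standard Gaussian variables independent of the chains. The added variables are mutually independent, except that in each two-node layer one added variable of $(j,0)$ is correlated with one of $(j,1)$.

The Markov graph joins exactly the nodes in equal or consecutive layers. It has $4q+4$ nodes and maximal degree $5$. Ordering the nodes by layer shows that it is chordal.

Consider a summary with this Markov graph. We show, for $r=q,q-1,\dots,0$, that each layer $j=\pm r$ retains $\sum_zg(z)W_j(z)$ for every function $g$ of $z_r,\dots,z_q$.

Let $g$ depend only on $z_{r+1},\dots,z_q$. If $r<q$, the induction hypothesis says that layers $\pm(r+1)$ retain the corresponding sums. If $r=q$, then $g$ is constant. In that case each end node retains a nonzero multiple of its sum plus independent noise, because it is not isolated in the summary.

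In both cases the conditional expectations of the two retained functionals, given layer $j=\pm r$, are nonzero multiples of $\sum_zg(z)W_j(z)$. By Lemma 9, node $(j,t)$ retains $\sum_zg(z)\mathbb 1\{z_r=t\}W_j(z)$. The functions $g(z)\mathbb 1\{z_r=t\}$ span all functions of $z_r,\dots,z_q$, which completes the induction. At $r=0$, each node of the middle layer retains $2^q$ linearly independent features. ∎

*Proof of Theorem 6.* Let $1,\dots,\ell$ be an induced cycle with $\ell\ge4$. Let $\mathcal A$ be the adjacency matrix of the four-cycle on $1,2,3,4$. For every small $t>0$, there is a scalar Gaussian model on the $\ell$-cycle whose marginal on nodes $1,\dots,4$ has precision $I-t\mathcal A$. This is clear for $\ell=4$.

For $\ell>4$, give the edges $12$, $23$ and $34$ the precision entry $-t$. Give the edges of the path $4,5,\dots,\ell,1$ the entry $-\omega$, and use unit diagonal entries except at nodes $1$ and $4$. Eliminating nodes $5,\dots,\ell$ creates a negative $(1,4)$ entry whose magnitude increases continuously from zero with $\omega$. Choose $\omega$ to make this entry $-t$. Choose the two remaining diagonal entries so that they equal one after elimination. The matrix is positive definite because the eliminated block and its Schur complement are.

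Let the $k$ attributes be independent scalar models of this kind, with distinct parameters $t_1,\dots,t_k$. Let the nodes off the cycle be independent of everything else. Put $\phi_v^{(r)}=\sum_jt_j^rX_{v,j}$. By assumption, every $\phi_v^{(0)}$ is retained.

The set $S$ consisting of nodes $2$, $4$ and all nodes off the cycle separates $1$ from $3$. Moreover,

$$
\mathbb E(\phi_1^{(r)}\mid X_S)=\mathbb E(\phi_3^{(r)}\mid X_S)=\phi_2^{(r+1)}+\phi_4^{(r+1)}.
$$

The same holds with the pairs $\{1,3\}$ and $\{2,4\}$ exchanged. By Lemma 9 and induction, $Y_v$ retains $\phi_v^{(r)}$ for all $r\ge0$ and $v\le4$. The Vandermonde matrix $(t_j^r)_{0\le r<k,\,1\le j\le k}$ is invertible, so $Y_v$ retains $X_v$. ∎

### A.4 Two Results on Almost Invariant Subspaces

The first result is a real symmetric form of a theorem of Herrero and Szarek (1986). We include a proof by the usual net argument.

**Lemma 10.** *There is an absolute constant $c_0>0$ such that, for every $d$, there are symmetric $d\times d$ matrices $H,H'$ with eigenvalues in $[1,1.1]$ and*

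$$
\max\big(\|\Pi^\perp H\Pi\|,\ \|\Pi^\perp H'\Pi\|\big)\ge c_0
$$

*for every orthogonal projection $\Pi\notin\{0,I\}$.*

*Proof.* Let $N,N'$ be independent matrices from the Gaussian orthogonal ensemble with off-diagonal variance $1/d$. For an absolute constant $C_1\ge1$, both have norm at most $C_1$ with probability at least $1/2$. By symmetry between $\Pi$ and $\Pi^\perp$, it suffices to treat ranks $1\le r\le d/2$. Put $n_r=r(d-r)$.

For a fixed $\Pi$ of rank $r$, the variable $d(\|\Pi^\perp N\Pi\|_F^2+\|\Pi^\perp N'\Pi\|_F^2)$ has the $\chi^2_{2n_r}$ distribution. If both operator norms are at most $t$, this variable is at most $2drt^2\le4n_rt^2$. That event has probability at most

$$
(2n_rt^2)^{n_r}/n_r!\le(2et^2)^{n_r}.
$$

Szarek (1982) proved that, for $0<\delta\le1$, the projections of rank $r$ have a $\delta$-net in operator norm with at most $(C_2/\delta)^{n_r}$ elements, where $C_2\ge1$ is absolute. Take $t=1/(32eC_1C_2)$ and $\delta=t/(4C_1)$. The probability that both norms are at most $t$ at some point of some net is at most $\sum_r4^{-n_r}\le1/3$.

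Fix $N,N'$ outside this event and with norms at most $C_1$. Moving $\Pi$ by $\delta$ changes each of the two norms by at most $2C_1\delta=t/2$. Their maximum is therefore at least $t/2$ for every $\Pi\notin\{0,I\}$. Take $H=1.05I+N/(20C_1)$ and $H'=1.05I+N'/(20C_1)$. ∎

From now on, let

$$
M_1=M_2=H^{1/2},\qquad M_3=M_4=(H')^{1/2}.
$$

The next lemma contains the contraction described in Section 4.

**Lemma 11.** *There is an absolute constant $\eta_0\in(0,1/100]$ with the following property. Let $Q_A,Q_C,Q_1,\dots,Q_4$ be symmetric $d\times d$ matrices with eigenvalues in $[0,1]$, and put*

$$
D=I-\tfrac12(Q_A+Q_C),\qquad F=\sum_{i=1}^4M_i(I-Q_i)M_i.
$$

*Suppose that $D$ has an eigenvalue at most $1/20$, and that for some $\eta\le\eta_0$,*

$$
\|Q_AFQ_C\|\le\eta,\qquad \|Q_iM_iDM_jQ_j\|\le\eta\quad(i\ne j). \tag{4}
$$

*Then each of the six matrices satisfies $Q\succeq(1-22\eta)I$.*

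*Proof.* **Step 1: basic estimates.** For a unit vector $x$, put

$$
\theta=x^TDx,\qquad \mu=\tfrac12(Q_A+Q_C)x=x-Dx,\qquad \nu=\tfrac12(Q_A-Q_C)x.
$$

Since $(I-Q)^2\preceq I-Q$ for each of the six matrices,

$$
|\nu|^2\le\tfrac12\big(|(I-Q_A)x|^2+|(I-Q_C)x|^2\big)\le\theta.
$$

Also $x^TQ_AFQ_Cx=\mu^TF\mu-\nu^TF\nu$ and $\|F\|\le4.4$. With $r_i=(I-Q_i)M_i\mu$, the first bound in (4) gives

$$
\sum_i|r_i|^2\le\mu^TF\mu\le4.4\,\theta+\eta. \tag{5}
$$

Define $y_i=M_iQ_iM_i\mu=M_i^2\mu-M_ir_i$. Since $|\mu|\le1$, the second bound in (4) gives $|y_i^TDy_j|\le1.1\eta$ for $i\ne j$.

Because $M_1=M_2$, we have $y_1-y_2=M_1(r_2-r_1)$. Using $D\preceq I$, we obtain

$$
y_1^TDy_1+y_2^TDy_2\le|y_1-y_2|^2+2.2\eta\le2.2\big(|r_1|^2+|r_2|^2\big)+2.2\eta.
$$

The same bound holds for the pair $3,4$. Let $y=\sum_iy_i$. Adding the two bounds, using (5), and then including the twelve cross terms gives

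$$
\sum_iy_i^TDy_i\le10\theta+7\eta,\qquad y^TDy\le10\theta+21\eta. \tag{6}
$$

**Step 2: a spectral gap.** Suppose that $Dx=\theta x$ with $\theta\le1/20$. Then $\mu=(1-\theta)x$ and $y=\sum_iM_i^2\mu-F\mu$. By (5) and $\eta\le1/100$,

$$
x^Ty\ge4(1-\theta)-\frac{4.4\,\theta+\eta}{1-\theta}\ge3.5.
$$

Since $D\succeq\theta xx^T$, it follows that $y^TDy\ge12\theta$. Comparison with (6) yields $\theta\le11\eta$. Thus every eigenvalue of $D$ in $[0,1/20]$ is at most $11\eta$.

**Step 3: almost invariance.** Let $\Pi$ be the spectral projection of $D$ for the interval $[0,1/20]$. It is nonzero by assumption. For a unit vector $x$ in its range, Step 2 gives $\theta\le|Dx|\le11\eta$. By (5),

$$
|M_i^2x-y_i|=|M_i^2Dx+M_ir_i|=O(\sqrt\eta).
$$

By (6) and $\Pi^\perp\preceq20D$,

$$
|\Pi^\perp y_i|^2\le20\,y_i^TDy_i=O(\eta).
$$

Hence $\|\Pi^\perp M_i^2\Pi\|=O(\sqrt\eta)$ for all $i$, with an absolute constant. If $\eta_0$ is small enough, Lemma 10 forces $\Pi=I$.

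Therefore $\|D\|\le11\eta$, and so $Q_A,Q_C\succeq(1-22\eta)I$. The first bound in (4) now gives $\|F\|\le\eta/(1-22\eta)^2\le2\eta$. Finally, $I-Q_i\preceq M_i^{-1}FM_i^{-1}\preceq2\eta I$. ∎

### A.5 Proof of Theorem 5

Let the two sides of $K_{2,6}$ be $\{A,C\}$ and $\{1,\dots,6\}$, with nodes $5$ and $6$ scalar. Take $d=k$ and a unit vector $u\in\mathbb R^k$. Let $B$ be symmetric, with

$$
B_{Ai}=B_{Ci}=M_i\quad(i\le4),\qquad B_{Ai}=B_{Ci}=u\quad(i=5,6),
$$

and all other blocks zero. Then $\|B\|$ is bounded by an absolute constant. Put $\Omega=I-\tau B$.

Consider a summary that keeps both scalar nodes and has $\rho_{ab}(Y)\le\tau^3$ for all nonadjacent pairs. Define $D$ and $F$ as in Lemma 11, with $Q_v=P_v$. Apply Lemma 7 to the pair $(A,C)$, to the pairs $(i,j)$ with distinct $i,j\le4$, and to the pair $(5,6)$. This gives

$$
\|P_AFP_C\|=O(\tau),\qquad \|P_iM_iDM_jP_j\|=O(\tau),\qquad u^TDu=O(\tau).
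$$

Let $\tau$ be a sufficiently small absolute constant. Then the condition number of $\Omega$ is at most $2$, and Lemma 11 applies. All six projections are positive definite, so they equal $I$. The theorem follows with $\epsilon_0=\tau^3$. ∎

### A.6 Proof of Theorem 4

Throughout this proof, $\tau$ is a small absolute constant and all implied constants are absolute. We make the nodes within each of the sets $A$ and $C$ near copies of one another, so that each set acts as a single node.

**The model.** Take $A$, $C$ and nodes $1,\dots,4$ as in (S). Let $a_i\in A$ and $c_i\in C$ be neighbors of $i$. Fix spanning trees of $A$ and $C$, rooted at $a$ and $c$, and write $\operatorname{pa}(v)$ for the parent of $v$.

Put $d=k-1$ and write $x_v=(z_v,t_v)\in\mathbb R^d\times\mathbb R$. With $\delta=\tau/p$, introduce on $A$ the coordinates

$$
\xi_A=\Big(z_a,\ (t_v)_{v\in A},\ \big((z_v-z_{\operatorname{pa}(v)})/\delta\big)_{v\in A\setminus\{a\}}\Big).
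$$

Define $\xi_C$ in the same way, and let $\xi_v=x_v$ at all other nodes. Let $(f_i,g_i)=(a_i,c_i)$ for $i=1,2$, and $(f_i,g_i)=(c_i,a_i)$ for $i=3,4$. Fix a unit vector $u\in\mathbb R^d$, and define $\Omega$ by

$$
x^T\Omega x=|\xi|^2-2\tau\sum_{i=1}^4\Big\{(z_{a_i}+z_{c_i})^TM_iz_i+t_i\big(3t_{f_i}+u^Tz_{g_i}\big)\Big\}. \tag{7}
$$

Every interaction in (7) lies on an edge of $G$. Nodes outside $A\cup C\cup\{1,\dots,4\}$ are independent of the rest and play no further role.

Regard $A$ and $C$ as single nodes. In the coordinates $\xi$, the precision matrix is $I-\tau B'$, with $B'$ supported on $K_{2,4}$. For $v\in A$ we have $|z_v-z_a|\le\delta\sqrt p\,|\xi_A|\le\tau|\xi_A|$, and similarly on $C$. Hence $\|B'-B\|=O(\tau)$, where $B$ results from replacing $z_{a_i}$ by $z_a$ and $z_{c_i}$ by $z_c$ in the sum in (7).

To describe $B$, let $J_A$, $J_C$ and $J_i$ be the isometric embeddings of $\mathbb R^d$ as the coordinates $z_a$, $z_c$ and $z_i$. Let $h_v$ be the unit vector of the coordinate $t_v$. For $i=1,2$,

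$$
B_{Ai}=J_AM_iJ_i^T+3h_{a_i}h_i^T,\qquad B_{Ci}=J_CM_iJ_i^T+J_Cu\,h_i^T. \tag{8}
$$

For $i=3,4$ the roles of $A$ and $C$ are exchanged.

In particular $\|B'\|=O(1)$, so $\Omega\succ0$ for small $\tau$. The singular values of the map $x\mapsto\xi$ do not depend on $k$, apart from their multiplicities. The condition number of $\Omega$ is therefore at most some $\kappa$ depending only on $p$.

**Consequences of preservation.** Suppose that $Y$ preserves $G$ within $\epsilon=\tau^3/(p\kappa)$. Up to invertible linear maps, the stacked vectors $Y_A$ and $Y_C$ are summaries of $\xi_A$ and $\xi_C$. Let $P_A$ and $P_C$ be their projections in these coordinates. Let $\bar\rho$ denote the partial canonical correlations of $(Y_A,Y_C,Y_1,\dots,Y_4)$.

The eigenvalues of the precision matrix $\widetilde\Omega$ of $Y$ lie between the extreme eigenvalues of $\Omega$. For nonadjacent nodes $v,w$, formula (1) gives $\|\widetilde\Omega_{vw}\|\le\epsilon\|\Omega\|$. Thus $\|\widetilde\Omega_{AC}\|\le p\epsilon\|\Omega\|$ and $\bar\rho_{AC}\le p\kappa\epsilon=\tau^3$. Also $\bar\rho_{ij}=\rho_{ij}(Y)\le\tau^3$ for $i\ne j$. Lemma 7 yields

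$$
\Big\|\sum_iP_AB_{Ai}P_i^\perp B_{iC}P_C\Big\|=O(\tau),\qquad
\Big\|\sum_{v\in\{A,C\}}P_iB_{iv}P_v^\perp B_{vj}P_j\Big\|=O(\tau)\quad(i\ne j). \tag{9}
$$

For $i=1,2$, evaluating (1) at the coordinates $t_{a_i}$ and $t_i$ gives $\rho_{a_ii}(X)\ge3\tau$. Merging nodes enlarges the set over which the maximum in (1) is taken, so

$$
\bar\rho_{Ai}\ge\rho_{a_ii}(Y)\ge3\tau-\tau^3.
$$

By Lemma 7, $\|P_AB_{Ai}P_i\|\ge3-O(\tau)$. By (8), the largest singular value of $B_{Ai}$ is $3$, with singular vectors $h_{a_i}$ and $h_i$. The other singular values are at most $\sqrt{1.1}$. Some unit vector $w\in U_i$ therefore satisfies $1.1+7.9\langle w,h_i\rangle^2\ge9-O(\tau)$. The same reasoning applies to $B_{Ai}^T$, and we conclude that

$$
|P_i^\perp h_i|=O(\sqrt\tau),\qquad |P_A^\perp h_{a_i}|=O(\sqrt\tau). \tag{10}
$$

For $i=3,4$, the same bounds hold with $C$ and $c_i$ in place of $A$ and $a_i$.

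**Application of Lemma 11.** Put $Q_v=J_v^TP_vJ_v$ for each of the six nodes, and define $D$ and $F$ accordingly. Since $h_i^TJ_i=0$, equations (8) and (10) give, for $v\in\{A,C\}$,

$$
B_{vi}P_i^\perp=J_vM_iJ_i^TP_i^\perp+O(\sqrt\tau),\qquad
B_{vi}P_iJ_i=J_vM_iQ_i+O(\sqrt\tau).
$$

Multiply the first matrix in (9) by $J_A^T$ on the left and $J_C$ on the right. Multiply the second by $J_i^T$ on the left and $J_j$ on the right. We obtain

$$
\|Q_AFQ_C\|=O(\sqrt\tau),\qquad \|Q_iM_iDM_jQ_j\|=O(\sqrt\tau)\quad(i\ne j).
$$

It remains to find a small eigenvalue of $D$. Evaluate the second matrix in (9), with $(i,j)=(1,2)$, between $h_1$ and $h_2$. For these indices, $B_{Ai}h_i=3h_{a_i}$ and $B_{Ci}h_i=J_Cu$. By (10), we get $u^T(I-Q_C)u=O(\sqrt\tau)$. The pair $(3,4)$ likewise gives $u^T(I-Q_A)u=O(\sqrt\tau)$. Hence $u^TDu\le1/20$ for small $\tau$.

Lemma 11 now shows that $\|P_i^\perp J_i\|^2=\|I-Q_i\|=O(\sqrt\tau)$. Together with (10), this gives $\|P_i^\perp\|<1$ for small $\tau$. Since $P_i^\perp$ is a projection, it is zero. Thus $U_i=\mathbb R^k$ for $i=1,\dots,4$.

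Finally, Lemma 8 gives a model with Markov graph exactly $G$ and condition number at most $2\kappa$, for which the same conclusion holds at tolerance $\epsilon/2$. Take $\kappa_p=2\kappa$ and $\epsilon_p=\tau^3/(2p\kappa)$. ∎
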